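\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}

\begin{document}

\title{Sign Reversal of Quasi-Maximum Likelihood Estimators\\ for Multinomial Choice Models:\\ Logit Is the Only Log-Concave Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary choice, a quasi-maximum likelihood estimator (QMLE) with a regular concave log-likelihood converges to a positive multiple of the true slope, provided that the error is independent of the covariates and the covariates are linear in expectation given the index. We determine how far this extends to $J\ge3$ alternatives under the same two conditions. Take any family of additive random utility models with positive error densities whose log choice probabilities are concave and of polynomial growth. The QMLE over this family is always slope consistent if and only if every member is a multinomial logit. Otherwise there is a data generating process under which the estimated slope points away from the true one with probability tending to one. This applies to probit with an unrestricted covariance matrix and to nested logit with estimated nesting parameters. For a single working model and elliptical utility indices, we find the sharp bound on the condition number of the index covariance that guarantees the correct sign. The bound is at least $3$ for every working model, is infinite only for logit, and equals $7+4\sqrt3$ for the independent probit with three alternatives. Above it, the sign is reversed for some normal covariates and normal errors.
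\end{abstract}

\section{Introduction}

A discrete choice model is usually estimated under an error distribution chosen for convenience, so that its likelihood is a quasi-likelihood. The usual defense is that a wrong error distribution should only rescale the slope. \citet{ruud-83} and \citet{li-duan-89} give conditions under which the quasi-maximum likelihood estimator (QMLE) does converge to a multiple $c_\ast\beta_0$ of the true slope $\beta_0$. \citet{chang-park-yan-25} point out that this is of little use unless $c_\ast>0$. For binary choice with errors independent of the covariates, their argument gives $c_\ast>0$ for every regular working model with a strictly concave log-likelihood. Logit has no special status in that result.

This paper shows that, with three or more alternatives, the result holds for logit and for nothing else in this class. We keep independence of errors and covariates, linearity in expectation, and concavity of the log-likelihood. Proportionality survives under these conditions. What fails is the positivity of $c_\ast$.

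Our main result, Theorem~\ref{main}, lets the error distribution be estimated along with the coefficients. It may range over an arbitrary family of regular models with log-concave choice probabilities, and the family need not be compact or finite dimensional. If the family has even one member that is not a multinomial logit, then there is a data generating process satisfying our conditions under which $\PP\{\hat\beta'\beta_0<0\}\to1$. Every maximizer of the population likelihood then has a slope that is a negative multiple of $\beta_0$. Thus, enlarging logit to nested logit gives up a guarantee that logit has, and estimating the whole covariance matrix of a probit model does not restore it.

We then fix one working model and let the vector of utility indices be elliptical. Theorem~\ref{criterion} gives a necessary and sufficient condition for the sign to be correct under all intercepts and error distributions. Theorem~\ref{threshold} turns it into a sharp bound on the condition number of the covariance matrix of the indices. For the independent probit the bound is
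\begin{equation}\label{kappa-probit}
\frac{\sqrt{2(J-1)}+\sqrt J}{\sqrt{2(J-1)}-\sqrt J},
\end{equation}
which falls from $7+4\sqrt3\approx13.9$ at $J=3$ to $3+2\sqrt2\approx5.8$ as the number $J$ of alternatives grows.

The earlier results closest to ours are sufficient conditions. \citet[Proposition~4]{carson-sun-sun-24} give conditions under which a multinomial QMLE converges to a multiple of the true slope, and \citet{guggisberg-18} gives conditions under which a misspecified random utility model estimates signs consistently. \citet{owen-roediger-14} show that the sign of a scalar binary regression slope is the same for all log-concave links. We claim no novelty for proportionality. The positive result for logit is also a short consequence of the monotonicity of choice probabilities, which is used for identification by \citet{shi-shum-song-18}. Our contributions are the converse and the sharp bounds, which we have not found in the literature. Our constructions rely on nearly identical alternatives, a device that \citet{debreu-60} used to criticize the independence of irrelevant alternatives. Here that same property is what protects the sign.

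Section~\ref{section-preliminaries} sets out the model and the assumptions. Section~\ref{section-slope} states the results, and Section~\ref{section-conclusion} discusses their scope. All proofs are collected in the Appendix.

\section{Preliminaries}\label{section-preliminaries}

We observe independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$, where
\begin{equation}\label{model}
Y=\argmax_{1\le j\le J}\,(V_j+U_j)\quad\text{with}\quad V=\alpha_0+X\beta_0 .
\end{equation}
Here $J\ge3$, $X$ is a $J\times m$ matrix of covariates with $m\ge1$, and $\beta_0\in\R^m$ is nonzero. Only utility differences matter, so we take $\alpha_0$ and the columns of $X$ in $\HH=\{v\in\R^J:\sum_jv_j=0\}$. We write $e_1,\ldots,e_J$ for the coordinate vectors, $\mathbf 1$ for their sum, and $\Delta$ for the set of probability vectors with positive entries.

\begin{assumption}\label{errors}
$U$ is independent of $X$ and has an everywhere positive density on $\R^J$.
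\end{assumption}

\begin{assumption}\label{covariates}
$X$ has an everywhere positive density on $\HH^m$ and finite moments of all orders.
\end{assumption}

\begin{assumption}\label{linearity}
$\E(X|V)=Va'+B$ for some $a\in\R^m$ and $B\in\HH^m$.
\end{assumption}

\noindent
We call a data generating process \emph{admissible} if it satisfies Assumptions~\ref{errors}--\ref{linearity}. Assumption~\ref{linearity} is linearity in expectation, with the same regression coefficient $a$ for all alternatives. It is automatic if $m=1$. It also holds if $X$ is normal and the covariance between its $j$th and $k$th rows has the form $\Omega_{jk}\Sigma$. Independence is stronger than the median and index restrictions of \citet{chang-park-yan-25}, and imposing it makes our negative results stronger.\footnote{Some strengthening is needed even for binary choice. Step~2 in the proof of their Lemma~3.2 uses $\E(V|U\le V)>\E(V|U>V)$, where $V$ and $U$ are the scalar index and error. This holds under independence, but it does not follow from their assumptions. Let $V\sim N(\mu,1)$ and $U=e^V\varepsilon$ with $\varepsilon$ an independent standard normal. With $\varphi$ the standard normal density, Stein's identity gives $\cov(V,1\{U\le V\})=\E[(1-V)e^{-V}\varphi(Ve^{-V})]$. The integrand is bounded and is positive only on $\{V<1\}$, while $\{|V-\mu|\le1\}$ contributes less than a negative multiple of $e^{-\mu}$ for large $\mu$. The covariance is therefore negative for large $\mu$. The reversals in this paper have a different source.}

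A \emph{working model} is a distribution $F$ on $\R^J$ that is used in place of the law of $U$. Its choice probabilities and their logarithms are
\[
q_j(v;F)=F\{u: v_j+u_j\ge v_k+u_k\text{ for all }k\},\qquad \ell_j(v;F)=\log q_j(v;F).
\]
We collect them in vectors $q$ and $\ell$, and drop $F$ when it is fixed. We say that $F$ is a \emph{logit} if $q_j(v)$ is proportional to $\exp(\sigma v_j+\gamma_j)$ for some $\sigma>0$ and $\gamma\in\R^J$.

\begin{assumption}\label{working}
(a) $F$ has an everywhere positive density, (b) each $\ell_j(\cdot\,;F)$ is concave, and (c) $|\ell_j(v;F)|\le C(1+\|v\|)^N$ for constants $C$ and $N$ that may depend on $F$.
\end{assumption}

\noindent
Part (b) is the multinomial form of the concavity required in the binary theory. It holds whenever $F$ has a log-concave density \citep{prekopa-73}. Part (c) keeps the population likelihood finite. Assumption~\ref{working} covers logit, probit with any nonsingular covariance matrix, nested logit with nesting parameters in $(0,1]$, and logit with normal error components. It implies that each $\ell_j$ is continuously differentiable and that $q$ is a homeomorphism from $\HH$ onto $\Delta$; see Appendix~A.1.

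For a nonempty family $\mathcal F$ of working models, let
\[
Q_n(\alpha,\beta,F)=\frac1n\sum_{i=1}^n\ell_{Y_i}(\alpha+X_i\beta;F),\qquad Q(\alpha,\beta,F)=\E\,\ell_Y(\alpha+X\beta;F)
\]
on $\HH\times\R^m\times\mathcal F$. Since the supremum of $Q_n$ need not be attained, a QMLE is any $(\hat\alpha,\hat\beta,\hat F)$ that comes within $1/n$ of it. The QMLE is \emph{slope consistent} if $\hat\beta/\|\hat\beta\|\to_p\beta_0/\|\beta_0\|$.

\begin{lemma}\label{plim}
Let Assumptions~\ref{errors}--\ref{working} hold and $\mathcal F=\{F\}$. Then $Q$ has a unique maximizer $(\alpha_\ast,\beta_\ast)$, and $(\hat\alpha,\hat\beta)\to_p(\alpha_\ast,\beta_\ast)$. Moreover, $\beta_\ast=c_\ast\beta_0$ for some $c_\ast\in\R$.
\end{lemma}

\noindent
The last statement follows from the Jensen argument of \citet{li-duan-89}. For a single working model, slope consistency therefore means exactly that $c_\ast>0$.

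\section{Slope Consistency and Sign Reversal}\label{section-slope}

Let $p\in\Delta$ be the vector of shares $p_j=\PP\{Y=j\}$. Let $\bar v=q^{-1}(p)$ be the fit of the working model with intercepts only.

\begin{lemma}\label{sign}
Under the conditions of Lemma~\ref{plim}, $c_\ast$ has the same sign as
\begin{equation}\label{score}
S=\E\big[\nabla\ell_Y(\bar v)'(V-\E V)\big].
\end{equation}
If $F$ is a logit, then $S>0$.
\end{lemma}

\noindent
With two alternatives, $\HH$ is a line and $S$ is a positive multiple of $\cov(V_1-V_2,1\{Y=1\})$, whatever $F$ is. With three or more, the directions of the gradients $\nabla\ell_j$ depend on $F$.

To see how this can be exploited, suppose that alternatives $1,\ldots,J-1$ are nearly identical and that alternative $J$ has a very noisy utility. Tiny differences in the indices then move the relative shares of the first $J-1$ alternatives, while a large change in $V_J$ hardly moves the share of $J$. If the two kinds of variation occur together, a working model that is not a logit can attribute the first effect to $V_J$. It will use whichever sign of the slope fits better, and the design can be oriented so that this is the wrong one. The difficulty is that, in a large family, the best fits of the two signs might always tie.

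The next lemma excludes such ties. It concerns a design with two points. Let $\mathcal R$ be the closure of the set of pairs
\[
\big(q(v;F),\,q(v+te_J;F)\big),\qquad v\in\R^J,\quad t\ge0,\quad F\in\mathcal F .
\]
For $\mu,\nu\in(0,\infty)^J$, write $|\mu|=\sum_j\mu_j$ and define
\[
M(\mu,\nu)=\max_{(x,y)\in\mathcal R}\big(\mu'\log x+\nu'\log y\big),\qquad
\mathcal N=\Big\{(\mu,\nu):\frac{\mu_J}{|\mu|}=\frac{\nu_J}{|\nu|}\Big\},
\]
with logarithms taken entry by entry. If $\mu$ and $\nu$ are the choice frequencies at the two points, then $M(\mu,\nu)$ is the best log-likelihood with a nonnegative slope and $M(\nu,\mu)$ is the best with a nonpositive slope. On $\mathcal N$, alternative $J$ has the same share at both points.

\begin{lemma}\label{no-tie}
Let every member of $\mathcal F$ satisfy Assumption~\ref{working}, and suppose that some member is not a logit. Then, after relabeling the alternatives, there is $(\mu,\nu)\in\mathcal N$ such that $M(\mu,\nu)<M(\nu,\mu)$.
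\end{lemma}

\begin{theorem}\label{main}
Let $J\ge3$, and let every member of $\mathcal F$ satisfy Assumption~\ref{working}.

(a) If every member of $\mathcal F$ is a logit, then the QMLE is slope consistent for every admissible data generating process.

(b) Otherwise, for every $m\ge1$ and every nonzero $\beta_0\in\R^m$, there is an admissible data generating process with slope $\beta_0$ such that
\[
\PP\{\hat\beta'\beta_0<0\}\to1 .
\]
For this process, every maximizer of $Q$, if there is one, has $\beta=c\beta_0$ with $c<0$.
\end{theorem}

\noindent
The process in part (b) depends on $\mathcal F$, but not on $n$. Its covariates and errors are mixtures, and are not normal. For a single working model, the reversal can be produced with much more conventional distributions, and we can say exactly when.

Suppose that $X\beta_0$ is elliptically distributed on $\HH$ with covariance matrix $\Omega$, and let
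\[
T_{jk}(v)=(e_j-e_k)'\,\Omega\,\nabla(\ell_j-\ell_k)(v).
\]
Up to a positive factor, this is the rate at which the working log odds of $j$ against $k$ change along the regression line of $V$ on $V_j-V_k$. We show in Appendix~A.5 that
\begin{equation}\label{decomposition}
S=\sum_{j<k}g_{jk}\,T_{jk}(\bar v)
\end{equation}
with weights $g_{jk}>0$ that do not depend on $F$.

\begin{theorem}\label{criterion}
Let $\mathcal F=\{F\}$, let Assumptions~\ref{covariates}--\ref{working} hold, and let $X\beta_0$ be elliptical.

(a) If $T_{jk}(v)\ge0$ for all $v$ and all $j\ne k$, then $c_\ast>0$ for every $\alpha_0$ and every $U$ satisfying Assumption~\ref{errors}.

(b) Otherwise, $c_\ast<0$ for some $\alpha_0$ and some normal $U$. Also, $c_\ast<0$ for some $\alpha_0$ and some $U$ with independent and identically distributed coordinates. In both cases $U$ satisfies Assumption~\ref{errors}.
\end{theorem}

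Let $\kappa(\Omega)$ be the ratio of the largest to the smallest eigenvalue of $\Omega$ on $\HH$. It equals one if, before centering, the indices are uncorrelated across alternatives and have equal variances. Define
\[
\rho_F=\inf_{v,\;j\ne k}\cos\angle\big(e_j-e_k,\ \nabla(\ell_j-\ell_k)(v)\big),\qquad
\kappa_F=\frac{1+\rho_F}{1-\rho_F}.
\]

\begin{theorem}\label{threshold}
Let $J\ge3$, and let $\mathcal F=\{F\}$ satisfy Assumption~\ref{working}.

(a) The QMLE is slope consistent for every admissible process with elliptical $V$ and $\kappa(\Omega)\le\kappa_F$. For every finite $\kappa>\kappa_F$, there is an admissible process with normal $X$, normal $U$ and $\kappa(\Omega)=\kappa$ for which $c_\ast<0$.

(b) $\kappa_F\ge3$, and $\kappa_F=\infty$ if and only if $F$ is a logit.

(c) If $F=N(0,I_J)$, then $\rho_F=\sqrt{J/(2(J-1))}$, so that $\kappa_F$ is given by \eqref{kappa-probit}.

(d) Let $F$ be a nested logit with one nest of between $2$ and $J-1$ alternatives and nesting parameter $\lambda\in(0,1)$, the other alternatives standing alone. Then $\rho_F=(1+\lambda)/\big(2\sqrt{1-\lambda+\lambda^2}\big)$. In particular $\kappa_F\to3$ as $\lambda\to0$, so the constant in (b) is sharp for every $J$.
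\end{theorem}

The following example can be checked by hand. Let $J=3$, $m=1$, $\beta_0=1$ and $\alpha_0=0$. Let $V_2-V_1$ and $V_3-V_1$ be jointly normal with zero means, unit variances and correlation $-0.9$. Let $U$ be centered normal, with $U_2-U_1$ and $U_3-U_1$ independent and having standard deviations $1$ and $20$. We fit a nested logit with nest $\{1,3\}$ and $\lambda=1/4$. With $s=p_3/(p_1+p_3)$, formula \eqref{nested-gradient} below gives
\[
T_{12}(\bar v)=1-2.7s,\qquad T_{13}(\bar v)=4,\qquad T_{23}(\bar v)=3.8+5.7(1-s).
\]
Stein's identity gives $g_{jk}=1/(2\sqrt{2\pi}\,\sigma_{jk})$, where $\sigma_{jk}^2=\var(V_j+U_j-V_k-U_k)$. Here $\sigma_{12}^2=2$, $\sigma_{13}^2=401$ and $\sigma_{23}^2=404.8$. The formula for bivariate normal orthant probabilities gives $p_1<1/4$ and $p_3>0.488$, so that $s>0.66$. Hence $2\sqrt{2\pi}\,S<-0.78/\sqrt2+9.74/20<0$. The nested logit slope has a negative limit, while the logit slope has a positive limit.

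\section{Concluding Remarks}\label{section-conclusion}

Under independence and linearity in expectation, slope consistency is shared by all regular log-concave likelihoods when there are two alternatives. With three or more, it characterizes the multinomial logit within that class. The other models retain it, for a fixed error distribution and elliptical indices, as long as the condition number of the index covariance does not exceed $\kappa_F$.

These are worst-case results. The reversals we construct involve alternatives whose errors are, always or with positive probability, much closer to each other than to those of the rest, and we do not claim that this is typical. Our working models have fixed slopes, so random coefficient models are not covered. We also leave open whether a probit with a freely estimated covariance matrix can reverse the sign when the covariates are normal.

\appendix
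\section*{Appendix: Mathematical Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{plim}}

We first record four properties of a working model that satisfies Assumption~\ref{working}. Since $F$ has a positive density, $q_j$ is positive, is unchanged when a multiple of $\mathbf 1$ is added to $v$, and is strictly decreasing in $v_k$ for $k\ne j$. If $w\in\HH$ is nonzero and $w_j=\min_kw_k$, then $q_j(v+tw)$ decreases strictly to zero as $t\to\infty$.

\medskip\noindent
(P1) \emph{Each $\ell_j$ is continuously differentiable, and}
\begin{equation}\label{gradient}
\nabla\ell_j=\sum_{k\ne j}\omega_{jk}(e_j-e_k)\quad\text{with}\quad\omega_{jk}=-\partial_k\ell_j>0,\qquad\sum_jq_j\nabla\ell_j=0 .
\end{equation}
The one-sided directional derivatives of the $\ell_j$ are concave in the direction, and their sum with weights $q_j$ is zero. Each is therefore linear. So $\ell_j$ is differentiable and, being concave, continuously differentiable. A concave and strictly decreasing function on $\R$ has a negative derivative, which gives $\omega_{jk}>0$. The expression for $\nabla\ell_j$ follows from $\mathbf 1'\nabla\ell_j=0$.

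\medskip\noindent
(P2) \emph{For $p\in\Delta$, the function $p'\ell$ is strictly concave on $\HH$ and tends to $-\infty$ along every ray.} If it were affine on a segment, every $\ell_j$ would be affine there. Then $\sum_je^{\ell_j}=1$ would force every $\ell_j$ to be constant on the segment. This contradicts the monotonicity noted above, which also gives the limit.

\medskip\noindent
(P3) \emph{The map $q:\HH\to\Delta$ is a homeomorphism} \citep[see also][]{norets-takahashi-13}. By (P2), $p'\ell$ has a unique maximizer $v$. Its first order condition says that $p$ is stationary for the Markov chain with jump rates $\omega_{jk}(v)$. So is $q(v)$, by \eqref{gradient}, and hence $q(v)=p$. Conversely, any solution of $q(v)=p$ maximizes $p'\ell$ by Gibbs' inequality. The inverse is continuous by invariance of domain. Properties (P1)--(P3) hold also for two alternatives.

\medskip\noindent
(P4) \emph{$F$ is a logit if and only if $\partial_k(\ell_i-\ell_j)\equiv0$ for all distinct $i,j,k$.} This is the classical consequence of the independence of irrelevant alternatives \citep{luce-59,yellott-77}. If the derivatives vanish, then $\ell_i-\ell_j=\phi_{ij}(v_i-v_j)$ with $\phi_{ij}(s)+\phi_{jk}(t)=\phi_{ik}(s+t)$. Differentiating in $s$ and in $t$ shows that all the $\phi_{ij}$ are affine with a common slope, which is positive by (P1). The converse is immediate.

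\medskip
We now prove the lemma. Let $P_j(V)=\PP\{Y=j|X\}>0$, so that $Q=\E\sum_jP_j(V)\ell_j(\alpha+X\beta)$, which is finite. If $(\alpha,\beta)\ne0$, then $\alpha+X\beta\ne0$ almost surely. By (P2) and Fatou's lemma, $Q$ is strictly concave and tends to $-\infty$ along every ray. It therefore has a unique maximizer. Consistency follows from the usual argument for concave criteria \citep[Theorem~2.7]{newey-mcfadden-94}: $Q_n\to_pQ$ uniformly on compact sets, so that points within $1/n$ of the supremum converge to the maximizer.

Given $V$, the choice $Y$ is independent of $X$. Jensen's inequality and Assumption~\ref{linearity} thus give
\[
Q(\alpha,\beta)\le\E\,\ell_Y\big(\alpha+B\beta+(a'\beta)V\big).
\]
The right side is the value of $Q$ at a parameter with slope $(a'\beta)\beta_0$. By uniqueness, $\beta_\ast=(a'\beta_\ast)\beta_0$.

\subsection{Proof of Lemma~\ref{sign}}

Let $Q_\bullet(c,r)=\E\,\ell_Y(r+c(V-\E V))$ on $\R\times\HH$. By Lemma~\ref{plim}, it has a unique maximizer, whose first coordinate is $c_\ast$. Concavity and finiteness allow differentiation under the expectation. At $(0,\bar v)$, the gradient in $r$ is zero by \eqref{gradient}, and the derivative in $c$ is $S$. Hence $Q_\bullet(c,r)\le Q_\bullet(0,\bar v)+cS$ for all $(c,r)$. If $S=0$, then $(0,\bar v)$ is the maximizer. If $S\ne0$, it is not, and $c_\ast S>0$.

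For a logit, $\nabla\ell_j(\bar v)=\sigma(e_j-p)$. Let $\tilde V$ be a copy of $V$ that is independent of $(V,U)$, and let $\tilde Y=\argmax_j(\tilde V_j+U_j)$. Then
\[
2S=\sigma\,\E\big[(e_Y-e_{\tilde Y})'(V-\tilde V)\big]
=\sigma\,\E\big[(e_Y-e_{\tilde Y})'(V+U)+(e_{\tilde Y}-e_Y)'(\tilde V+U)\big].
\]
Both terms in the last bracket are nonnegative. They are almost surely positive on $\{Y\ne\tilde Y\}$, and this event has positive probability.

\subsection{Proof of Lemma~\ref{no-tie}}

By (P4), we may label the alternatives so that $\partial_J(\ell_1-\ell_2)(v^\circ;F^\circ)>0$ for some $v^\circ$ and some $F^\circ\in\mathcal F$. Every $(x,y)\in\mathcal R$ satisfies $y_j\le x_j$ for all $j<J$. Therefore
\begin{equation}\label{order}
x_J\le y_J,\quad\text{with equality only if }x=y .
\end{equation}
The set $\mathcal R$ is compact. For $(\mu,\nu)$ in a compact subset of $(0,\infty)^{2J}$, the maximizers defining $M$ exist and have entries bounded away from zero. By Danskin's theorem \citep{danskin-67}, $M$ is differentiable at every point where the maximizer $(x,y)$ is unique, and its gradient there is $(\log x,\log y)$.

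Suppose that the lemma is false. Since $\mathcal N$ is symmetric, we then have
\begin{equation}\label{tie}
M(\mu,\nu)=M(\nu,\mu)\quad\text{on }\mathcal N .
\end{equation}
We find a curve in $\mathcal N$ along which the maximizer is constant, derive an identity along that curve, and show that the identity is impossible.

\paragraph{Step 1:} Let $p^\circ=q(v^\circ;F^\circ)$ and $w=e_1-e_2+\epsilon_1(e_1-e_J)$, with $\epsilon_1>0$ so small that $w'\partial_J\ell(v^\circ;F^\circ)>0$. Take $\epsilon_2>0$ so small that
\[
\mu^\circ=p^\circ-\epsilon_2w\quad\text{and}\quad\nu^\circ=p^\circ+\epsilon_2w
\]
belong to $\Delta$. Note that $\mu^\circ_J>\nu^\circ_J$. At $(\mu^\circ,\nu^\circ)$, any pair with $x=y$ has value at most $2p^{\circ\prime}\log p^\circ$. The function
\[
t\mapsto\mu^{\circ\prime}\ell(v^\circ;F^\circ)+\nu^{\circ\prime}\ell(v^\circ+te_J;F^\circ)
\]
takes this value at $t=0$. By \eqref{gradient}, its derivative there is $\epsilon_2w'\partial_J\ell(v^\circ;F^\circ)>0$. So a maximizer $(x,y)$ at $(\mu^\circ,\nu^\circ)$ has $x\ne y$, and $x_J<y_J$ by \eqref{order}. We fix this $(x,y)$.

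For $t_1,t_2>0$, consider
\begin{equation}\label{curve}
\mu=\mu^\circ+t_1x,\qquad\nu=\nu^\circ+t_2y .
\end{equation}
This adds observations that $(x,y)$ fits exactly. By Gibbs' inequality, $(x,y)$ is the unique maximizer at \eqref{curve}. The point \eqref{curve} lies in $\mathcal N$ when $t_1=t_2=(\mu^\circ_J-\nu^\circ_J)/(y_J-x_J)$, which is positive. Let $s_0$ be the common share of alternative $J$ at that point.

\paragraph{Step 2:} Take any point of the form \eqref{curve} in $\mathcal N$, with common share $s$. Let $(\tilde y,\tilde x)\in\mathcal R$ attain $M(\nu,\mu)$, so that $\tilde y_J\le\tilde x_J$. By \eqref{tie},
\[
\mu_1'\log\tilde x+\nu_1'\log\tilde y\le M(\nu_1,\mu_1)=M(\mu_1,\nu_1)\quad\text{for all }(\mu_1,\nu_1)\in\mathcal N,
\]
with equality at $(\mu,\nu)$. Now $M$ is differentiable at $(\mu,\nu)$, and $\mathcal N$ is a smooth hypersurface. The gradients of the two outer expressions therefore differ by a multiple $\tau$ of the gradient of $\mu_J/|\mu|-\nu_J/|\nu|$:
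\begin{equation}\label{lagrange}
\log\tilde x-\log x=\frac{\tau}{1+t_1}(e_J-s\mathbf 1),\qquad
\log\tilde y-\log y=-\frac{\tau}{1+t_2}(e_J-s\mathbf 1).
\end{equation}
We have $\tau\ne0$, because $x_J<y_J$ and $\tilde x_J\ge\tilde y_J$.

For $u\in(0,1)$, define
\[
\phi_u(z)=\frac{\log(1-u+ue^z)}{z}=\int_0^1\frac{ue^{tz}}{1-u+ue^{tz}}\,dt .
\]
This function is real analytic, has a positive derivative, maps $\R$ onto $(0,1)$, and satisfies $\phi_u(0)=u$. Let $\psi_u$ be its inverse. Then $\chi_u(s)=\psi_u(s)/(s-u)$ extends to a positive real analytic function on $(0,1)$.

Since the entries of $\tilde x$ and of $\tilde y$ sum to one, \eqref{lagrange} gives
\[
s=\phi_{x_J}\Big(\frac{\tau}{1+t_1}\Big)=\phi_{y_J}\Big(-\frac{\tau}{1+t_2}\Big).
\]
In particular, $s\ne x_J$, $s\ne y_J$, and $(1+t_1)\psi_{x_J}(s)+(1+t_2)\psi_{y_J}(s)=0$. On the other hand, the definition of $s$ gives
\begin{equation}\label{shares}
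(1+t_1)(s-x_J)=\mu^\circ_J-x_J=:A_1,\qquad(1+t_2)(s-y_J)=\nu^\circ_J-y_J=:A_2 .
\end{equation}
Therefore
\begin{equation}\label{identity}
A_1\chi_{x_J}(s)+A_2\chi_{y_J}(s)=0 .
\end{equation}
The constants $A_1$ and $A_2$ do not depend on the point chosen. Applying the argument at $s_0$ shows that they are nonzero. For every $s$ near $s_0$, \eqref{shares} then has a solution $t_1,t_2>0$, which gives a point of $\mathcal N$ of the form \eqref{curve} with share $s$. Thus \eqref{identity} holds on an open interval.

\paragraph{Step 3:} By analyticity, $\chi_{x_J}/\chi_{y_J}$ is constant on $(0,1)$. Let
\[
h(u)=-\frac{\log(1-u)}{u}=\int_0^1\frac{dt}{1-tu},
\]
which is strictly increasing. From $s\psi_u(s)=\log\big(1-u+ue^{\psi_u(s)}\big)$, we get $s\psi_u(s)\to\log(1-u)$ as $s\to0$, and $(1-s)\psi_u(s)\to-\log u$ as $s\to1$. It follows that
\[
\lim_{s\to0}\frac{\chi_{x_J}(s)}{\chi_{y_J}(s)}=\frac{h(x_J)}{h(y_J)}<1<\frac{h(1-x_J)}{h(1-y_J)}=\lim_{s\to1}\frac{\chi_{x_J}(s)}{\chi_{y_J}(s)} .
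\]
This is a contradiction, and the lemma follows.

\subsection{Proof of Theorem~\ref{main}}

In part (a), the parameters $\sigma$ and $\gamma$ of $\hat F$ can be absorbed in the coefficients. A positive multiple of $\hat\beta$ is then a QMLE of the slope for the standard logit, and Lemmas~\ref{plim} and~\ref{sign} apply.

For part (b), take $(\mu,\nu)$ from Lemma~\ref{no-tie}. By homogeneity we may assume that $|\mu|+|\nu|=1$. Let $s$ be the common share of alternative $J$, and let $M_+=M(\mu,\nu)<0$. We construct a process close to the two-point design, with a small normal component that prevents any concave fit from using the fine structure of the design. Below, $C$ denotes constants that depend on neither $\eta$ nor $\delta$.

\paragraph{Step 1:} Let $b=\beta_0/\|\beta_0\|^2$. For $v\in\R^J$, let $z(v)=v_\HH b'\in\HH^m$, where $v_\HH$ is the projection of $v$ on $\HH$. Then $z(v)\beta_0=v_\HH$. Put $z_0=0$ and $z_1=z(e_J)$. For small $\delta>0$, let $N_0$ and $N_1$ be the disjoint balls in $\HH^m$ with radius $\delta^2$ and centers $z(\delta\log\mu)$ and $z(e_J+\delta\log\nu)$.

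Set $\alpha_0=0$, take $\eta\in(0,1/2)$, and let $X$ and $U$ be independent with the following laws.
\begin{itemize}
\item With probability $\eta$, $X$ is standard normal on $\HH^m$. With probabilities $(1-\eta)|\mu|$ and $(1-\eta)|\nu|$, it is uniform on $N_0$ and on $N_1$, respectively.
\item With probability $\eta$, $U$ is standard normal. With probability $1-\eta$, $U_j=\delta G_j$ for $j<J$ and $U_J=\xi/\delta$. Here the $G_j$ are independent standard Gumbel variables, and $\xi$ is an independent normal variable with $\PP\{\xi>0\}=s$.
\end{itemize}
Assumptions~\ref{errors} and~\ref{covariates} hold. The isometry $X\mapsto2X\beta_0b'-X$ fixes $V=X\beta_0$ and the centers of the two balls, so it preserves the law of $X$. Hence $\E(X|V)=Vb'$, and the process is admissible.

Let $\mathcal E$ be the event, of probability $(1-\eta)^2$, that neither standard normal component is drawn. On $\mathcal E\cap\{X\in N_0\}$, as $\delta\to0$, the choice converges to $J$ if $\xi>0$ and to $\argmax_{j<J}(\log\mu_j+G_j)$ otherwise. The same holds on $N_1$ with $\nu$ in place of $\mu$. Since $(\mu,\nu)\in\mathcal N$, we obtain
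\begin{equation}\label{limit-frequencies}
\PP\{X\in N_0,Y=j\,|\,\mathcal E\}\to\mu_j,\qquad\PP\{X\in N_1,Y=j\,|\,\mathcal E\}\to\nu_j .
\end{equation}

\paragraph{Step 2:} We bound the likelihood on $\{\beta'\beta_0\ge0\}$, uniformly over $\mathcal F$. Fix a ball $D$ about the origin that contains $z_0,z_1,N_0,N_1$ for all small $\delta$. Fix also bounded open sets $O_1,\ldots,O_K$ such that the convex hull of any $K$ points, one from each set, contains $2D$. Small neighborhoods of the vertices of a large simplex will do. Because of the two normal components, $\PP\{X\in O_k,Y=j\}\ge2\gamma\eta^2$ for all $j$ and $k$, where $\gamma>0$ depends on neither $\eta$ nor $\delta$.

Call a law $\Pi$ of $(X,Y)$ \emph{good} if, for all $j$ and $k$,
\[
\Pi(O_k\times\{j\})\ge\gamma\eta^2,\qquad\Pi(N_0\times\{j\})\ge(1-2\eta)\mu_j,\qquad\Pi(N_1\times\{j\})\ge(1-2\eta)\nu_j .
\]
Given $\eta$, \eqref{limit-frequencies} shows that the true law satisfies these inequalities strictly for all small $\delta$. The empirical law is then good with probability tending to one.

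Let $\Pi$ be good, and let $f_j(z)=\ell_j(\alpha+z\beta;F)$ with $\beta'\beta_0\ge0$ and $F\in\mathcal F$. Each $f_j$ is concave and nonpositive. We claim that
\begin{equation}\label{upper}
\int f_Y(X)\,d\Pi\le(1-2\eta)M_++C\delta/\eta^2 .
\end{equation}
This is clear if the left side is below $M_+$. Otherwise, for each $j$, every $O_k$ contains a point at which $f_j\ge-L$, where $L=|M_+|/(\gamma\eta^2)$. By concavity, $-L\le f_j\le0$ on $2D$. So $f_j$ is Lipschitz on $D$ with constant $CL$, where $C$ does not depend on $(\alpha,\beta,F)$. The balls $N_0$ and $N_1$ lie within $C\delta$ of $z_0$ and $z_1$. Since $f_j\le0$, we get
\[
\int f_Y(X)\,d\Pi\le(1-2\eta)\sum_j\Big(\mu_j\sup_{N_0}f_j+\nu_j\sup_{N_1}f_j\Big)
\le(1-2\eta)\big(\mu'f(z_0)+\nu'f(z_1)\big)+CL\delta .
\]
Finally, $z_1\beta$ is the projection of $(b'\beta)e_J$ on $\HH$, and $b'\beta\ge0$. Hence $\mu'f(z_0)+\nu'f(z_1)\le M_+$, which proves \eqref{upper}.

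\paragraph{Step 3:} Since $M(\nu,\mu)>M_+$, there are $F_1\in\mathcal F$, $v\in\R^J$ and $t\ge0$ such that
\[
M_-:=\nu'\ell(v;F_1)+\mu'\ell(v+te_J;F_1)>M_+ .
\]
Let $\theta_1=\big((v+te_J)_\HH,\,-t\beta_0,\,F_1\big)$, which depends on neither $\eta$ nor $\delta$. Its vectors of log choice probabilities at $z_0$ and $z_1$ are $\ell(v+te_J;F_1)$ and $\ell(v;F_1)$. By \eqref{limit-frequencies}, the contribution of $\mathcal E$ to $Q(\theta_1)$ tends to $(1-\eta)^2M_-\ge M_-$ as $\delta\to0$. By Assumption~\ref{working}(c), the contribution of the complement of $\mathcal E$ is at least $-C\eta$. Thus $\liminf_{\delta\to0}Q(\theta_1)\ge M_--C\eta$.

Choose $\eta$ so that $M_--C\eta>(1-2\eta)M_+$. Then choose $\delta$ so small that Step~2 applies and $Q(\theta_1)$ exceeds the right side of \eqref{upper}. The process is now fixed. We have $Q_n(\theta_1)\to_pQ(\theta_1)$, and \eqref{upper} holds for the empirical law with probability tending to one. Hence $\PP\{\hat\beta'\beta_0<0\}\to1$. Applied to the true law, \eqref{upper} shows that every maximizer of $Q$ has $\beta'\beta_0<0$. Its slope is a multiple of $\beta_0$ by Lemma~\ref{plim}, applied to its own working model.

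\subsection{Proof of Theorem~\ref{criterion}}

\paragraph{Step 1:} We prove \eqref{decomposition} by an elliptical version of Stein's identity \citep{stein-81}. Write $V=\E V+AZ$, where $A=\Omega^{1/2}$ and $Z$ is spherical on $\HH$. Condition on $U$ and on $R=\|Z\|$. Let $B_R$ be the ball of radius $R$ in $\HH$, and let $C_j$ be the polyhedron of those $z$ for which the $j$th coordinate of $\E V+Az+U$ is largest. Its inward normal on the face $C_j\cap C_k$ is proportional to $A(e_j-e_k)$. The divergence theorem for constant vector fields on $C_j\cap B_R$ gives
\[
\E\big[Z1\{Y=j\}\,\big|\,U,R\big]=\sum_{k\ne j}\frac{R\,|C_j\cap C_k\cap B_R|}{|\partial B_R|\,\|A(e_j-e_k)\|}\,A(e_j-e_k),
\]
where $|\cdot|$ denotes $(J-2)$-dimensional measure. The scalar coefficient is symmetric in $j$ and $k$, and is at most a constant times $R$. It is positive with positive probability, since $U$ has full support. Let $g_{jk}$ be its expectation. Then
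\[
\E\big[(V-\E V)1\{Y=j\}\big]=\sum_{k\ne j}g_{jk}\,\Omega(e_j-e_k),
\]
and substitution in \eqref{score} gives \eqref{decomposition}.

\paragraph{Step 2:} Evaluate all gradients at $\bar v$, where $\sum_jp_j\nabla\ell_j=0$. By \eqref{gradient},
\[
\sum_{j<k}p_jp_kT_{jk}(\bar v)=\sum_jp_j\,e_j'\Omega\nabla\ell_j
=\frac12\sum_j\sum_{k\ne j}p_j\omega_{jk}(e_j-e_k)'\Omega(e_j-e_k)>0 .
\]
For the second equality, we used $2e_j'\Omega(e_j-e_k)=(e_j-e_k)'\Omega(e_j-e_k)+\Omega_{jj}-\Omega_{kk}$ and the fact that $\sum_{j\ne k}p_j\omega_{jk}(\Omega_{jj}-\Omega_{kk})=0$ by \eqref{gradient}. So at least one $T_{jk}(\bar v)$ is positive. If none is negative, then $S>0$ by \eqref{decomposition}. Part (a) follows from Lemma~\ref{sign}.

\paragraph{Step 3:} For part (b), suppose that $T_{12}(v^\circ)<0$, and let $p^\circ=q(v^\circ)$. Let $W=X\beta_0$, and consider utilities $W+t\zeta+\varepsilon$. Here $X$, $\zeta$ and $\varepsilon$ are independent, and $\varepsilon\sim N(\gamma e_1,I_J)$. We require that the set of maximal coordinates of $\zeta$ be almost surely either a singleton or $\{1,2\}$, the latter with probability $\pi_0>0$.

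As $t\to\infty$, the choice is eventually the maximal coordinate of $\zeta$, with a tie decided by $W+\varepsilon$. The shares thus converge to a limit $p^\infty$. Put $W_{12}=W_1-W_2$ and $H(w)=\PP\{w+\varepsilon_1>\varepsilon_2\}$. By dominated convergence, $\E[(W-\E W)1\{Y=j\}]$ tends to zero for $j\ge3$. For $j=1$ and $j=2$ it tends to plus and minus
\[
\pi_0\,\E\big[(W-\E W)H(W_{12})\big]=\pi_0\,\frac{\cov(W_{12},H(W_{12}))}{\var(W_{12})}\,\Omega(e_1-e_2),
\]
where we used the linearity of $\E(W|W_{12})$. The covariance is positive, because $H$ is strictly increasing. If $p^\infty\in\Delta$, then (P3) shows that $S$ converges to a positive multiple of $T_{12}(q^{-1}(p^\infty))$. It therefore suffices to choose $\zeta$ and $\gamma$ so that $p^\infty$ is close to $p^\circ$, and to take $t$ large.

To obtain normal errors, let $\zeta_1=\zeta_2$, and let $(\zeta_2,\ldots,\zeta_J)$ be normal with identity covariance matrix. By (P3), its mean can be chosen so that its coordinates are maximal with probabilities $(p_1^\circ+p_2^\circ,p_3^\circ,\ldots,p_J^\circ)$. Choose $\gamma$ so that $\E H(W_{12})=p_1^\circ/(p_1^\circ+p_2^\circ)$. Then $p^\infty=p^\circ$, and we take $\alpha_0=0$ and $U=t\zeta+\varepsilon$.

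To obtain independent and identically distributed errors, let $\gamma=0$ and $\zeta_j=d_j+h\lfloor G_j/h\rfloor$, where $h>0$ and the $G_j$ are independent standard Gumbel variables. Choose the $d_j$ within $h$ of $\log p_j^\circ$, so that $d_1-d_2\in h\mathbb Z$ and no other pair differs by an element of $h\mathbb Z$. Ties then occur only between $1$ and $2$, and they occur at the maximum with positive probability. Moreover, $p^\infty\to p^\circ$ as $h\to0$. We take $\alpha_0=t\,d_\HH$ and $U_j=th\lfloor G_j/h\rfloor+\varepsilon_j$, with $h$ small.

\subsection{Proof of Theorem~\ref{threshold}}

\paragraph{Part (a):} We use the computation behind Wielandt's inequality \citep[Section~7.4]{horn-johnson-13}. Let $x$ and $y$ be the unit vectors in the directions of $e_j-e_k$ and $\nabla(\ell_j-\ell_k)(v)$, and let $\rho=x'y\ge\rho_F$. If $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\Omega$ on $\HH$, then
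\[
4x'\Omega y=(x+y)'\Omega(x+y)-(x-y)'\Omega(x-y)\ge2\lambda_{\min}(1+\rho)-2\lambda_{\max}(1-\rho).
\]
This is nonnegative if $\kappa(\Omega)\le\kappa_F$, and Theorem~\ref{criterion}(a) applies.

If $\kappa>\kappa_F$, choose $v,j,k$ so that $(1+\rho)/(1-\rho)<\kappa$. Let $\Omega$ have eigenvalue $\kappa$ along $x-y$ and eigenvalue one on its orthogonal complement in $\HH$, which contains $x+y$. Then $4x'\Omega y=2(1+\rho)-2\kappa(1-\rho)<0$. Let $X$ have independent $N(0,\Omega/\|\beta_0\|^2)$ columns, and apply Theorem~\ref{criterion}(b).

\paragraph{Part (b):} By \eqref{gradient}, $\nabla(\ell_j-\ell_k)$ is a positive combination of the vectors $e_j-e_l$, $l\ne j$, and $e_l-e_k$, $l\ne k$. Each makes an angle of at most $\pi/3$ with $e_j-e_k$. The vectors within a given acute angle of $e_j-e_k$ form a convex cone. Hence $\rho_F\ge1/2$ and $\kappa_F\ge3$. By (P4), $\rho_F=1$ exactly when $F$ is a logit.

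\paragraph{Part (c):} Let $W\sim N(v,I_J)$ and $W^\ast=\max_lW_l$, and let $\E_j$ denote expectation given that $W_j$ is the maximum. Differentiating the normal density gives $\nabla\ell_j(v)=\E_jW-v$. Thus
\[
d:=\nabla(\ell_j-\ell_k)(v)=\E_jW-\E_kW .
\]
The angle is unchanged if $j$ and $k$ are exchanged, so we may assume that $v_j\ge v_k$.

Let $h=\varphi/\Phi$, where $\Phi$ is the standard normal distribution function. A standard normal variable truncated above at $t$ has mean $-h(t)<t$ and variance $1+h'(t)>0$. Since $h'=-h\cdot(t+h)$, we have $-1<h'<0$. Also, $(\log h)'=-(t+h)$ is decreasing, so $h$ is log-concave.

Given that $W_j$ is the maximum, $W^\ast$ has a density proportional to $h(t-v_j)\prod_l\Phi(t-v_l)$. By log-concavity, $h(t-v_j)/h(t-v_k)$ is nondecreasing in $t$. So $W^\ast$ is stochastically larger under $\E_j$ than under $\E_k$. Given also $W^\ast=t$, any other coordinate $W_l$ has mean $m_l(t)=v_l-h(t-v_l)$. Both $m_l(t)$ and $t-m_l(t)$ are increasing in $t$. For $l\ne j,k$, it follows that
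\[
0\le d_l=\E_jm_l(W^\ast)-\E_km_l(W^\ast)\le\E_jW^\ast-\E_kW^\ast\le\E_jW_j-\E_kW_j=d_j .
\]
Let $s=\sum_{l\ne k}d_l=-d_k$, which is positive by \eqref{gradient}. Then $s\le(J-1)d_j$ and $\|d\|^2\le s^2+sd_j$. Hence
\[
\cos^2\angle(e_j-e_k,d)=\frac{(d_j+s)^2}{2\|d\|^2}\ge\frac{d_j+s}{2s}\ge\frac{J}{2(J-1)},
\]
and the cosine itself is positive.

To see that the bound is sharp, let $v=-te_k$ with $t\to\infty$. Since $q_j(v)\to1/(J-1)$, the vector $\nabla\ell_j(v)=\E_j(W-v)$ stays bounded. By symmetry, $\nabla\ell_k(v)$ is a positive multiple of $Je_k-\mathbf 1$. Its norm diverges, because $(e_k-e_j)'\nabla\ell_k(v)=\E_k(W_k-W_j)+t\ge t$. The direction of $d$ therefore converges to that of $\mathbf 1-Je_k$, whose cosine with $e_j-e_k$ is $\sqrt{J/(2(J-1))}$.

\paragraph{Part (d):} Let $\mathcal B$ be the nest. If $j$ and $k$ are both in $\mathcal B$ or both outside it, then $\nabla(\ell_j-\ell_k)$ is $(e_j-e_k)/\lambda$ or $e_j-e_k$, respectively. If $j\in\mathcal B$ and $k\notin\mathcal B$, then
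\[
\ell_j-\ell_k=\frac{v_j}{\lambda}-(1-\lambda)\log\sum_{l\in\mathcal B}e^{v_l/\lambda}-v_k .
\]
With $t=1/\lambda-1$ and within-nest shares $s_l=q_l/\sum_{i\in\mathcal B}q_i$, this gives
\begin{equation}\label{nested-gradient}
\nabla(\ell_j-\ell_k)=e_j-e_k+t\sum_{l\in\mathcal B}s_l(e_j-e_l).
\end{equation}
This is a convex combination of the vectors $e_j-e_k+t(e_j-e_l)$, $l\in\mathcal B$. For $l\ne j$, the cosine of such a vector with $e_j-e_k$ is
\[
\frac{2+t}{2\sqrt{1+t+t^2}}=\frac{1+\lambda}{2\sqrt{1-\lambda+\lambda^2}},
\]
and for $l=j$ it is one. The convexity used in part (b) shows that the displayed value is a lower bound for $\rho_F$. It is approached as $s_l\to1$ for some $l\ne j$.

\begin{thebibliography}{99}

\bibitem[Carson, Sun and Sun(2024)]{carson-sun-sun-24}
Carson, R.~T., D.~H. Sun, and Y.~Sun (2024): ``Random Utility Models with Skewed Random Components: the Smallest versus Largest Extreme Value Distribution,'' arXiv:2405.08222.

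\bibitem[Chang, Park and Yan(2025)]{chang-park-yan-25}
Chang, Y., J.~Y. Park, and G.~Yan (2025): ``Slope Consistency of Quasi-Maximum Likelihood Estimator for Binary Choice Models,'' arXiv:2505.02327, version of March 2026.

\bibitem[Danskin(1967)]{danskin-67}
Danskin, J.~M. (1967): \emph{The Theory of Max-Min}, Springer.

\bibitem[Debreu(1960)]{debreu-60}
Debreu, G. (1960): ``Review of R.~D. Luce, \emph{Individual Choice Behavior},'' \emph{American Economic Review}, 50, 186--188.

\bibitem[Guggisberg(2018)]{guggisberg-18}
Guggisberg, M. (2018): ``Misspecified Discrete Choice Models and Huber-White Standard Errors,'' \emph{Journal of Econometric Methods}, doi:10.1515/jem-2016-0002.

\bibitem[Horn and Johnson(2013)]{horn-johnson-13}
Horn, R.~A., and C.~R. Johnson (2013): \emph{Matrix Analysis}, 2nd ed., Cambridge University Press.

\bibitem[Li and Duan(1989)]{li-duan-89}
Li, K.-C., and N.~Duan (1989): ``Regression Analysis under Link Violation,'' \emph{Annals of Statistics}, 17, 1009--1052.

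\bibitem[Luce(1959)]{luce-59}
Luce, R.~D. (1959): \emph{Individual Choice Behavior}, Wiley.

\bibitem[Newey and McFadden(1994)]{newey-mcfadden-94}
Newey, W.~K., and D.~McFadden (1994): ``Large Sample Estimation and Hypothesis Testing,'' \emph{Handbook of Econometrics}, 4, 2111--2245.

\bibitem[Norets and Takahashi(2013)]{norets-takahashi-13}
Norets, A., and S.~Takahashi (2013): ``On the Surjectivity of the Mapping between Utilities and Choice Probabilities,'' \emph{Quantitative Economics}, 4, 149--155.

\bibitem[Owen and Roediger(2014)]{owen-roediger-14}
Owen, A.~B., and P.~A. Roediger (2014): ``The Sign of the Logistic Regression Coefficient,'' arXiv:1402.0845.

\bibitem[Pr\'ekopa(1973)]{prekopa-73}
Pr\'ekopa, A. (1973): ``On Logarithmic Concave Measures and Functions,'' \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

\bibitem[Ruud(1983)]{ruud-83}
Ruud, P.~A. (1983): ``Sufficient Conditions for the Consistency of Maximum Likelihood Estimation Despite Misspecification of Distribution in Multinomial Discrete Choice Models,'' \emph{Econometrica}, 51, 225--228.

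\bibitem[Shi, Shum and Song(2018)]{shi-shum-song-18}
Shi, X., M.~Shum, and W.~Song (2018): ``Estimating Semi-Parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' \emph{Econometrica}, 86, 737--761.

\bibitem[Stein(1981)]{stein-81}
Stein, C.~M. (1981): ``Estimation of the Mean of a Multivariate Normal Distribution,'' \emph{Annals of Statistics}, 9, 1135--1151.

\bibitem[Yellott(1977)]{yellott-77}
Yellott, J.~I. (1977): ``The Relationship between Luce's Choice Axiom, Thurstone's Theory of Comparative Judgment, and the Double Exponential Distribution,'' \emph{Journal of Mathematical Psychology}, 15, 109--144.

\end{thebibliography}

\end{document}
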